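# First- and Second-Order Error Bounds for Approximate Planning in Discounted Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error caused by approximate operators when a finite discounted Dec-POMDP is solved as an occupancy MDP. Dibangoye, Buffet and Charpillet bounded the effect of a per-step total variation error $\delta$ by a term of order $\delta H^2$, where $H=1/(1-\gamma)$. We improve this in two steps. First, for every model and every state-estimation operator with mean Hellinger error $h$, the effect is $O(hH\sqrt{\rho\sigma})$, where $\rho$ is the range of the rewards and $\sigma\le\rho H$ is the span of the optimal value function. For their operators, once transitions forbidden by the model are discarded, this is $O(\delta H\sqrt{\rho\sigma/p_{\min}})$, where $p_{\min}$ is the least positive transition probability. For such operators the better of the old and new bounds is optimal up to an absolute constant, provided $4\rho\le\sigma\le\rho H/2$ and $\delta,p_{\min}\le1/4$. Second, for almost every dynamics model, and for operators given by any stationary model within a sufficiently small distance $\delta$ of it, the effect on the regret of a restarted planner is $O(1+H\delta^2\log^6(1/\delta))$. The constant and the threshold on $\delta$ depend on the model but not on the discount factor.

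**Keywords:** decentralized stochastic control, error-bounded approximations, occupancy states.

Teams of robots, sensors or network nodes often have to pursue a shared goal while each member sees only part of the system. Decentralized partially observable Markov decision processes (Dec-POMDPs) describe such problems, and solving them over a finite horizon is NEXP-complete [2]. A successful approach turns the problem into a deterministic MDP over occupancy states, which are distributions over hidden states and joint histories, and solves it by feature-based heuristic search value iteration (FB-HSVI) [3]. Its two costly operations are computing the next occupancy state and selecting a greedy decision rule.

Dibangoye, Buffet and Charpillet [1] allowed both operations to be approximate, with tolerances $\delta(t)$ and $\alpha(t)$ at time $t$. Their Theorem 3 bounds the error of the planner's estimate by

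$$2\|r\|_\infty\sum_{t<T}\gamma^t\Big[1-\prod_{k=1}^t(1-\delta(k))\Big]+\sum_{t<T}\gamma^t\alpha(t)+\varepsilon,\tag{1}$$

where $\varepsilon$ accounts for stopping at time $T$. For a constant tolerance the first term has order $\min\{H,\delta H^2\}$, so it is informative only when $\delta$ is well below $1-\gamma$.

Must the tolerance shrink as the horizon grows? On the worst models it must, since Lobel and Parr [4] showed that a bound of this form is attained by a two-state chain. Better rates are known for a single controller that observes the state [7, 8] or whose filter is contractive [6]. Those arguments control the continuation value at every state. In a Dec-POMDP, even an optimal policy may do very badly after an unlikely joint history.

This paper works with weaker information: continuation values have a common ceiling, and those of a good policy are close to it on average. Theorem 1 uses this to bound the first term of the error by $56\,hH\sqrt{\rho\sigma}$, for a class of operators that contains those of [1]. For support-preserving matrices and bounded span, the result is linear in both $\delta$ and $H$. Theorem 2 concerns operators given by a stationary approximate model. For almost every true model and small enough $\delta$, it makes the coefficient of $H$ in the regret nearly quadratic in $\delta$. Neither result needs communication between the agents or a unique optimal policy.

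Section 1 fixes notation, and Section 2 studies optimal values over blocks of time steps. Section 3 defines the approximate operators and proves the two bounds. Section 4 gives matching instances for the first bound, and Section 5 discusses related work.

## 1 Dec-POMDPs and Their Occupancy MDPs

This section recalls the model and the reformulation used in [1, 3].

### 1.1 The decentralized control problem

**Definition 1 (Dec-POMDP).** A Dec-POMDP with $N$ agents has finite sets $S$, $A^i$ and $Z^i$ of hidden states, private actions and private observations, an initial belief $b_0$, and a discount factor $\gamma\in(0,1)$. Joint action $a$ in state $s$ earns $r(s,a)$. It produces state $s'$ and joint observation $z$ with probability $p^{a,z}(s,s')$.

A private history at time $t$ is an element of $(A^i\times Z^i)^t$, and $\Theta_t$ is the set of joint histories. A decision rule $\pi_t$ gives each agent a map from its private histories to its actions. A policy $\pi$ is a sequence of rules, and $V^\pi(b_0)$ is its expected discounted reward.

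We write $H=1/(1-\gamma)$ and $\rho=r_{\max}-r_{\min}>0$, and $p_{\min}$ for the least positive entry of $p$. As in [1], the planning horizon $T$ satisfies $\gamma^T\|r\|_\infty H\le\varepsilon$.

### 1.2 Occupancy states

Let $\mathcal O_t$ be the set of all distributions on $S\times\Theta_t$. Its elements are the occupancy states at time $t$, and those of $\mathcal O_0$ are the beliefs. A rule $\pi_t$ defines a stochastic matrix $P_{\pi_t}$, which sends $(s,\theta)$ to $(s',(\theta,a,z))$ with probability $p^{a,z}(s,s')$, where $a=\pi_t(\theta)$. The occupancy MDP moves from $\xi$ to $\xi P_{\pi_t}$ and earns $\sum_{s,\theta}\xi(s,\theta)\,r(s,\pi_t(\theta))$.

## 2 Optimal Values over Blocks of Time Steps

This section shows how the span of the optimal value function limits the cost of cutting the horizon into pieces.

### 2.1 Bellman's equations and the span

Let $V^*(\xi)$ be the optimal infinite-horizon value from $\xi$. Let $J^\pi_\ell(\xi)$ be the value of $\pi$ over the next $\ell$ steps, and $J^*_\ell(\xi)$ its maximum over $\pi$. All values are discounted from the current time. We call $J^*_\ell(\xi)-J^\pi_\ell(\xi)$ the *shortfall* of $\pi$.

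**Definition 2 (Span).** Let $v^+$ and $v^-$ be the largest and smallest values of $V^*$ over beliefs. The span is $v^+-v^-$, and $\sigma$ denotes any positive upper bound on it. The choice $\sigma=\rho H$ is always valid.

Every occupancy state satisfies $v^-\le V^*(\xi)\le v^+$. The lower bound holds because agents can ignore their past. The upper bound holds because $V^*$ is convex and, from a point mass at $(s,\theta)$, any policy acts as a policy started in $s$. Bellman's equation over $\ell$ steps therefore gives

$$V^*(\xi)-\gamma^\ell v^+\le J^*_\ell(\xi)\le V^*(\xi)-\gamma^\ell v^-.\tag{2}$$

The next statement adapts a classical convexity argument for POMDPs [11].

**Proposition 1.** Let $\eta\in(0,1]$, and suppose $p^{a,z}(s,s')\ge\eta\,p^{a,z}(\bar s,s')$ for all $a,z,s,\bar s,s'$. Then the span is at most $\rho/\eta$ for every $\gamma$. In particular, this holds if all entries of $p$ are at least $\eta$.

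*Proof.* By convexity, $v^+$ is attained at a state $s$. Let $a$ be an optimal first action there. Let $\xi_s$ and $\xi_b$ be the occupancy states reached by playing $a$ from $s$ and from an arbitrary belief $b$. Since $\xi_s\ge\eta\xi_b$, convexity gives $V^*(\xi_s)\le\eta V^*(\xi_b)+(1-\eta)v^+$.

Put $g=(1-\gamma)v^+\in[r_{\min},r_{\max}]$. Bellman's equation at $s$ reads $\gamma(v^+-V^*(\xi_s))=r(s,a)-g$. Hence

$$v^+-V^*(b)\le g-r_{\min}+\gamma\big(v^+-V^*(\xi_b)\big)\le g-r_{\min}+\frac{r_{\max}-g}{\eta}\le\frac\rho\eta.\qquad\square$$

### 2.2 Planning with restarts

For a block length $L\ge1$, put $t_j=jL$ and $\ell_j=\min\{L,T-t_j\}$ for each $j\ge0$ with $t_j<T$. Each $\gamma^{jL}$ with $j\ge1$ is at most the average of the $L$ preceding powers of $\gamma$, so $\sum_{j\ge1}\gamma^{t_j}\le H/L$.

**Lemma 1.** For any $\zeta_j\in\mathcal O_{t_j}$ with $\zeta_0=b_0$,

$$\Big|V^*(b_0)-\sum_j\gamma^{t_j}J^*_{\ell_j}(\zeta_j)\Big|\le\frac{\sigma H}{L}+\varepsilon.$$

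*Proof.* By (2), $J^*_{\ell_j}(\zeta_j)=V^*(\zeta_j)-\gamma^{\ell_j}c_{j+1}$ for some $c_{j+1}\in[v^-,v^+]$. The sum thus equals $V^*(b_0)+\sum_{j\ge1}\gamma^{t_j}(V^*(\zeta_j)-c_j)$, up to a final term of size at most $\gamma^T\|r\|_\infty H$. $\square$

**Algorithm 1 (Restarted planner).** For each block $j$ in turn:

1. Compute the true law $b_j$ of the hidden state at time $t_j$ under the rules already chosen.
2. Form $\zeta_j$ by pairing $b_j$ with one fixed joint history of length $t_j$.
3. Run the planner from $\zeta_j$ for $\ell_j$ steps.

During block $j$, each agent replaces the first $t_j$ entries of its history by the fixed ones. After time $T$ it acts arbitrarily.

Let $\Delta_j$ be the shortfall of the rules chosen for block $j$. By Lemma 1, and since the rewards after time $T$ contribute at least $-\varepsilon$, the resulting policy $\hat\pi$ has regret

$$V^*(b_0)-V^{\hat\pi}(b_0)\le\sum_j\gamma^{t_j}\Delta_j+\frac{\sigma H}{L}+2\varepsilon.\tag{3}$$

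Step 1 evaluates a single fixed policy and can be done by simulation. Estimating each $b_j$, $j\ge1$, within total variation $\eta$ adds at most $\eta\rho H$ to (3).

## 3 An Error-Bounded Framework Based on the Span

We now introduce the approximate operators, analyze one block to first and second order, and add up the blocks. A tilde marks a value computed with the approximate state-estimation operator.

### 3.1 Approximate action-selection operators

An $\alpha$-approximate operator returns, at time $t$, a rule within $\alpha(t)$ of the maximum in the Bellman backup. As in [1], we identify a completed run of FB-HSVI with the solution of the recursion defined by the approximate operators. The gap to the optimum of the approximate occupancy MDP at time $t$ is at most $\alpha(t)$ plus $\gamma$ times the largest gap at time $t+1$. A run of $\ell$ steps from $\xi\in\mathcal O_t$ therefore returns rules $\pi$ with

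$$\tilde J^\pi_\ell(\xi)\ge\tilde J^*_\ell(\xi)-\sum_{k<\ell}\gamma^k\alpha(t+k).\tag{4}$$

This is the guarantee of [1, Theorem 1], and it is the only property of the planner that we use.

We write $\alpha_j$ for the sum in (4) on block $j$, and $\alpha_\Sigma=\sum_{t<T}\gamma^t\alpha(t)=\sum_j\gamma^{t_j}\alpha_j$. The *estimate* $\hat V$ is the value $\tilde J^\pi_T(b_0)$ returned by a single run without restarts.

### 3.2 Approximate state-estimation operators: definition and examples

In [1, Definition 7], a *$\delta$-approximate* operator is a stochastic matrix $\tilde P_\pi$ such that $\|\xi P_\pi-\xi\tilde P_\pi\|_{TV}\le\delta$ for every $\xi$. Equivalently, corresponding rows are within $\delta$. We call it *support-preserving* if it vanishes wherever $P_\pi$ does.

Our definition also admits nonlinear operators. It uses the squared Hellinger distance

$$d^2(\mu,\nu)=1-\sum\sqrt{\mu\nu}=\tfrac12\sum(\sqrt\mu-\sqrt\nu)^2\le\|\mu-\nu\|_{TV}.$$

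**Definition 3.** A state-estimation operator is any map that sends $\xi\in\mathcal O_{t-1}$ and a rule $\pi$ to some $\tilde P(\xi,\pi)\in\mathcal O_t$. It is *$h$-accurate* if, for all $t,\xi,\pi$, there is a stochastic matrix $K$ with

$$\xi K=\tilde P(\xi,\pi)\quad\text{and}\quad\sum_x\xi(x)\,d^2\big(P_\pi(x,\cdot),K(x,\cdot)\big)\le h(t)^2.$$

Its *mean error* $\bar h$ is given by $\bar h^2=(1-\sqrt\gamma)\sum_{t=1}^{T-1}\gamma^{t/2}h(t)^2$, so $\bar h\le\max_th(t)$.

**Lemma 2.**

(a) Any operator with $\|\tilde P(\xi,\pi)-\xi P_\pi\|_{TV}\le\delta(t)$ for all $\xi,\pi$ is $h$-accurate with $h(t)^2=\delta(t)$.

(b) A support-preserving $\delta$-approximate operator is $h$-accurate with $h^2=\delta^2/\max\{p_{\min},\delta\}$.

(c) If $\delta<1$, conditioning each row of a $\delta$-approximate operator on the support of the true row gives a support-preserving $\delta$-approximate operator.

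*Proof.* (a) Take $K=P_\pi C$, where $C$ is the kernel of a maximal coupling from $\xi P_\pi$ to $\tilde P(\xi,\pi)$. The $\xi$-average of the total variation distances between rows is at most the probability that the coupling moves its argument, which is at most $\delta(t)$.

(b) For a true row $\mu$ and an approximate row $\nu$,

$$d^2(\mu,\nu)=\frac12\sum_{\mu>0}\frac{(\mu-\nu)^2}{(\sqrt\mu+\sqrt\nu)^2}\le\frac{2\delta^2}{2p_{\min}},$$

because the positive and negative parts of $\mu-\nu$ each have mass at most $\delta$. Also $d^2(\mu,\nu)\le\delta$.

(c) Conditioning does not decrease $\sum\min\{\mu,\nu\}$. $\square$

As a first example, deleting unlikely joint histories and renormalizing is a nonlinear operator covered by (a).

As a second, call an operator *stationary* if it is the exact operator of another dynamics model $\tilde p$. It is $\delta$-approximate when $\tilde p$ is *within $\delta$* of $p$, meaning in total variation for each $(s,a)$. For instance, one may group similar observations of an agent and let $\tilde p$ draw the symbol inside its group independently of everything else. The planner then needs to track only the groups.

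### 3.3 Approximate state-estimation operators: first-order analysis

Fix $\xi\in\mathcal O_t$ and rules $\pi$ for $\ell$ steps, with shortfall $\Delta$. Let $x_k=(s_k,\theta_k)$ be the true process started from $\xi$, with $k$ counted from the start of the block. Let $r_k$ be its rewards, and put $X_k=\sum_{i=k}^{\ell-1}\gamma^ir_i$. The central fact is that a small span limits the correlation between a reward and those that follow it.

**Lemma 3.** For every $k<\ell$, $\operatorname{Cov}(r_k,X_k)\le\rho(2\sigma+\Delta)$.

*Proof.* Put $u=\gamma^kv^+-\gamma^\ell v^--\mathbb E[X_k\mid x_k]$. Applying (2) to the point mass at $x_k$ shows that $u\ge0$. Applying it twice at $\xi$ gives

$$\mathbb EX_k=J^\pi_\ell(\xi)-J^\pi_k(\xi)\ge\big(V^*(\xi)-\gamma^\ell v^+-\Delta\big)-\big(V^*(\xi)-\gamma^kv^-\big).$$

Hence $\mathbb Eu\le(\gamma^k+\gamma^\ell)\sigma+\Delta$. Since $r_k$ is a function of $x_k$,

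$$\operatorname{Cov}(r_k,X_k)=\mathbb E[(\mathbb Er_k-r_k)\,u]\le\rho\,\mathbb Eu.\qquad\square$$

We also need Hellinger distances to add along a path. Such inequalities are due to Jayram [12] and Foster et al. [13]; we include a proof to fix the constant.

**Lemma 4.** Let $\mu,\nu$ be the path laws of two $n$-step Markov chains with the same initial law and with kernels $P_k$ and $K_k$, respectively. Put $d_k^2=d^2(P_k(x_{k-1},\cdot),K_k(x_{k-1},\cdot))$. Then $d^2(\mu,\nu)\le5\sum_k\mathbb E_\nu d_k^2$.

*Proof.* Let $\phi(w)=w$ on $[0,1]$ and $\phi(w)=2-1/w$ for $w>1$. Then $\phi(w)\le w$ and $0\le w\phi'(w)\le1$. For $w,y\ge0$, the remainder $\phi(w)+w\phi'(w)(y-1)-\phi(wy)$ equals:

- $0$, if $w\le1$ and $wy\le1$;
- $(wy-1)^2/(wy)$, if $w\le1<wy$;
- $(y-1)^2/(wy)$, if $w>1$ and $wy\ge1$;
- $2-(2-y)/w-wy\le2-2\sqrt{1-(1-y)^2}$, if $wy<1<w$.

In each case it is at most $2(y-1)^2$.

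Under $\nu$, let $y_k=\sqrt{P_k(x_{k-1},x_k)/K_k(x_{k-1},x_k)}$ and $w_k=y_1\cdots y_k$. Given the past, $y_k$ has mean $1-d_k^2$ and second moment at most $1$, so $(y_k-1)^2$ has mean at most $2d_k^2$. It follows that $\mathbb E_\nu\phi(w_k)\ge\mathbb E_\nu\phi(w_{k-1})-5\,\mathbb E_\nu d_k^2$. Finally, $d^2(\mu,\nu)=1-\mathbb E_\nu w_n\le1-\mathbb E_\nu\phi(w_n)$. $\square$

**Lemma 5.** For an $h$-accurate operator, put

$$m=\sum_{k<\ell}\gamma^{k/2},\qquad e=5\rho m\sum_{k=1}^{\ell-1}\gamma^{k/2}h(t+k)^2,\qquad B=10e+4\sqrt{2e\sigma}.$$

Then $|\tilde J^\pi_\ell(\xi)-J^\pi_\ell(\xi)|\le B+\Delta/2$.

*Proof.* Take the matrices of Definition 3 along the approximate occupancy states generated by $\xi$ and $\pi$. They define a Markov chain whose marginals are those occupancy states.

Let $\tau\in\{0,\dots,\ell-1\}$ be an independent time with $\Pr(\tau\ge k)=\gamma^{k/2}$. Let $\mu$ and $\nu$ be the laws of $(\tau,x_0,\dots,x_\tau)$ for the true and the approximate chain. Averaging Lemma 4 over $\tau$ gives $\rho m\,d^2(\mu,\nu)\le e$.

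Consider $f=\sum_{k\le\tau}\gamma^{k/2}(r_k-\mathbb Er_k)$, where the means are those of the true process. Then $|f|\le\rho m$, $\mathbb E_\mu f=0$ and $\mathbb E_\nu f=\tilde J^\pi_\ell(\xi)-J^\pi_\ell(\xi)$. By Lemma 3,

$$\mathbb E_\mu f^2\le2\sum_k\sum_{i\ge k}\gamma^{k/2}\gamma^i\operatorname{Cov}(r_k,r_i)=2\sum_k\gamma^{k/2}\operatorname{Cov}(r_k,X_k)\le2\rho m(2\sigma+\Delta).$$

Write $\nu-\mu=(\sqrt\nu-\sqrt\mu)^2+2\sqrt\mu(\sqrt\nu-\sqrt\mu)$. The Cauchy–Schwarz inequality gives

$$|\mathbb E_\nu f|\le2\rho m\,d^2(\mu,\nu)+2\sqrt{2d^2(\mu,\nu)\,\mathbb E_\mu f^2}\le2e+4\sqrt{e(2\sigma+\Delta)}.$$

The claim follows from $4\sqrt{e\Delta}\le8e+\Delta/2$. $\square$

### 3.4 Approximate state-estimation operators: second-order analysis

An error that shifts the values of all good policies equally causes no regret. We show that, at almost every model, a stationary operator comes close to doing this.

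In this subsection the rewards are fixed and normalized to $[0,1]$. Let $\mathcal P$ be a set of dynamics models that is open in its affine hull, and suppose that the span is at most $\sigma$ for all $p\in\mathcal P$ and all $\gamma$. The members of $\mathcal P$ have the same support, because a nonnegative affine function that vanishes at an interior point vanishes identically.

Let $W^\pi_n(b;p)$ be the *undiscounted* $n$-step value of $\pi$ from belief $b$. It is a polynomial in $p$. Put

$$U_n(p)=\max_{s,\pi}W^\pi_n(s;p),\qquad D^\pi_n(b;p)=U_n(p)-W^\pi_n(b;p)\ge0.$$

Letting $\gamma\to1$ in (2) gives the first of the following inequalities. The others follow by splitting and concatenating policies.

$$\min_\pi D^\pi_n(b)\le2\sigma,\qquad U_m+U_n-2\sigma\le U_{m+n}\le U_m+U_n,\qquad D^\pi_m(b)\le D^\pi_{m+n}(b)+2\sigma.\tag{5}$$

Fix a basis $(e_i)$ of the directions of $\mathcal P$, and let $|v|$ be the largest absolute coordinate of a direction $v$. Let $g_n(p)$ be the gradient $\nabla W^\pi_n(s;p)$ at the first pair $(s,\pi)$, in a fixed order, that attains $U_n(p)$. Define

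$$\omega_n(p)=\max_{s,\pi}\frac{\|\nabla W^\pi_n(s;p)-g_n(p)\|_1}{1+D^\pi_n(s;p)},$$

$$\kappa_n(p,v)=\max_{s,\pi}\frac{|W^\pi_n(s;p+v)-W^\pi_n(s;p)-\langle\nabla W^\pi_n(s;p),v\rangle|}{1+D^\pi_n(s;p)}.$$

Thus $\omega_n$ measures how much good policies differ in slope, and $\kappa_n$ how far their values are from linear. For every policy and belief,

$$|W^\pi_n(b;p+v)-W^\pi_n(b;p)-\langle g_n,v\rangle|\le(|v|\omega_n+\kappa_n)\big(1+D^\pi_n(b;p)\big).\tag{6}$$

Finally, put $w_k=2^{-k/2}\omega_{2^k}$ and $Q_k=k^2+\sqrt k\sum_{j<k}w_j$. These are bounded measurable functions of $p$, and $w_0=0$. The next two lemmas bound each of $\kappa$ and $\omega$ in terms of the other.

**Lemma 6.** For each compact subset of $\mathcal P$ there are $c,C>0$ with the following property. If $p$ lies in the subset, $n=2^k\ge2$ and $|v|\le c/\sqrt{nk}$, then $p+v\in\mathcal P$ and

$$\kappa_n(p,v)\le Cn|v|^2Q_k(p).$$

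*Proof.* The constant $C$ may change from line to line. Fix a power of two $m\le n$, a state $s$ and an $m$-step policy $\pi$, and put $y=1+D^\pi_m(s;p)$. Expectations are taken under $p$, and $\mathcal F_a$ denotes the path up to time $a$. For an integer interval $I=[a,b)\subseteq[0,m)$, define:

- $R_I$, the sum of the rewards at times in $I$;
- $\Lambda_I$, the likelihood ratio of $p+v$ to $p$ for the transitions that start at times in $I$;
- $u_I=1+U_{|I|}-\mathbb E[R_I\mid\mathcal F_a]$.

*Step 1: moment bounds.* We have $1\le u_I\le1+n$. Since $\mathbb ER_I\ge W^\pi_m(s)-U_a-U_{m-b}$, (5) gives $\mathbb Eu_I\le y+4\sigma\le Cy$. Let $q=k+1$, with conjugate exponent $q'$. Then

$$\|u_I\|_{q'}\le\|u_I\|_\infty^{1/q}\|u_I\|_1^{1/q'}\le2\,\mathbb Eu_I\le Cy.\tag{7}$$

Each factor of $\Lambda_I$ has conditional mean $1$ and differs from $1$ by at most $\lambda=C|v|$. We use the inequality $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$, valid for $q\ge2$ when $\mathbb E[Y\mid X]=0$ [14]. Applied one factor at a time, it gives first $\|\Lambda_I\|_q^2\le(1+q\lambda^2)^{|I|}$ and then

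$$\|\Lambda_I-1\|_q^2\le q\lambda^2\sum_{i<|I|}(1+q\lambda^2)^i\le2q\lambda^2|I|.\tag{8}$$

Here $c$ is chosen so that $q\lambda^2n\le1$. The same bound holds conditionally on $\mathcal F_a$.

*Step 2: expansion.* Bisect $[0,m)$ repeatedly, down to single times. For sibling intervals $I=[a,b)$ and $I'=[b,b')$,

$$\Lambda_{I\cup I'}-1=(\Lambda_I-1)+(\Lambda_{I'}-1)+(\Lambda_I-1)(\Lambda_{I'}-1).$$

Use this to expand $W^\pi_m(s;p+v)-W^\pi_m(s;p)=\mathbb E[(\Lambda_{[0,m)}-1)R_{[0,m)}]$. The single times contribute exactly $\langle\nabla W^\pi_m(s;p),v\rangle$. The remainder is the sum, over sibling pairs, of

$$\mathbb E\big[(\Lambda_I-1)(\Lambda_{I'}-1)R_{[0,m)}\big].$$

*Step 3: one pair.* Let $|I|=|I'|=\ell$, and split the rewards into three groups.

Rewards before time $b$ contribute nothing, because $\mathbb E[\Lambda_{I'}-1\mid\mathcal F_b]=0$.

For rewards in $I'$, the quantity $\mathbb E[(\Lambda_{I'}-1)R_{I'}\mid\mathcal F_b]$ is the change in value of an $\ell$-step policy started in $s_b$. By (6), it is within $(|v|\omega_\ell+\kappa_\ell)u_{I'}$ of the constant $\langle g_\ell,v\rangle$. The constant drops out, since $\Lambda_I-1$ has mean zero. By Hölder's inequality, (7) and (8), this group contributes at most $Cy|v|\sqrt{k\ell}\,(|v|\omega_\ell+\kappa_\ell)$ in absolute value.

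For rewards from time $b'$ on, conditioning on $\mathcal F_{b'}$ and dropping a constant leaves $-\mathbb E[(\Lambda_I-1)(\Lambda_{I'}-1)u_{[b',m)}]$. By Hölder's inequality, (7) and both forms of (8), this is at most $Cyk\ell|v|^2$ in absolute value.

*Step 4: summation.* There are $m/(2\ell)$ pairs of length $\ell$. Summing over powers of two $\ell<m$ gives

$$\frac{\kappa_m}{m}\le C\sum_\ell\Big(|v|^2\sqrt k\,\frac{\omega_\ell}{\sqrt\ell}+k|v|^2+|v|\sqrt{k\ell}\,\frac{\kappa_\ell}{\ell}\Big).$$

Let $\kappa^*$ be the maximum of $\kappa_m/m$ over powers of two $m\le n$. Then $\kappa^*\le C|v|^2Q_k+C|v|\sqrt{kn}\,\kappa^*$. For small $c$, the last coefficient is at most $1/2$. $\square$

**Lemma 7.** For Lebesgue-almost every $p\in\mathcal P$, $\sum_{k\ge1}w_k(p)/k^3<\infty$.

*Proof.* Let $\psi$ be a smooth probability density with compact support in $\mathcal P$, and let a bar denote integration against $\psi$. Take $n=2^k$ and $v=te_i$ with $0<t\le c/\sqrt{nk}$. Put $\kappa=Cnt^2Q_k(p)$, which bounds $\kappa_n(p,\pm v)$ by Lemma 6.

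For any $(s,\pi)$, with $y=1+D^\pi_n(s;p)$, the inequality $W^\pi_n\le U_n$ at $p\pm v$ gives

$$\pm\langle\nabla W^\pi_n(s;p),v\rangle\le U_n(p\pm v)-U_n(p)+y(1+\kappa).$$

Add the same inequality, with the opposite sign, for the pair that defines $g_n$. Writing $F_i(p)=U_n(p+v)+U_n(p-v)-2U_n(p)$, we obtain

$$|\langle\nabla W^\pi_n(s;p)-g_n,v\rangle|\le F_i+2y(1+\kappa).$$

For the pair that defines $g_n$, this says $F_i+2(1+\kappa)\ge0$. Since $y\ge1$, the right side is therefore always at most $y\,(F_i+4(1+\kappa))$. Consequently

$$t\,\omega_n\le\sum_i\big(F_i+4(1+\kappa)\big).$$

A change of variables moves the second difference in $\int F_i\psi$ onto $\psi$. Since $0\le U_n\le n$, this gives $\bar F_i\le Cnt^2$. Hence $t\sqrt n\,\bar w_k\le C(1+nt^2\bar Q_k)$. The choice $t=c/\sqrt{n\bar Q_k}$ is admissible because $\bar Q_k\ge k$, and it yields

$$\bar w_k^2\le C\Big(k^2+\sqrt k\sum_{j<k}\bar w_j\Big).$$

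By induction, $\bar w_k\le Mk^{3/2}$ with $M=\max\{1,2C\}$. So $\sum_k\bar w_k/k^3$ is finite, and the series in the statement converges almost everywhere on $\{\psi>0\}$. Countably many such sets cover $\mathcal P$. $\square$

### 3.5 Overall error bounds

By Lemma 2(a), the first theorem applies in particular to every operator allowed in (1).

**Theorem 1.** Consider any Dec-POMDP with span at most $\sigma$, an $\alpha$-approximate action-selection operator, and an $h$-accurate state-estimation operator with $\bar h>0$.

(a) The estimate of the planner, run without restarts, satisfies

$$|V^*(b_0)-\hat V|\le\frac{56\,\bar h\sqrt{\rho\sigma}}{1-\gamma}+\alpha_\Sigma+\varepsilon.$$

(b) Algorithm 1 with $L=\lceil\sqrt{\sigma/\rho}/(20\bar h)\rceil$ returns a policy $\hat\pi$ with

$$V^*(b_0)-V^{\hat\pi}(b_0)\le\frac{162\,\bar h\sqrt{\rho\sigma}}{1-\gamma}+2\alpha_\Sigma+2\varepsilon.$$

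*Proof.* Use this $L$ in both parts, and put $\Gamma=\bar hH\sqrt{\rho\sigma}$. Then $\sigma H/L\le20\Gamma$. Let $m_j,e_j,B_j$ be the quantities of Lemma 5 for block $j$. Since $1/(1-\sqrt\gamma)\le2H$,

$$\sum_j\gamma^{t_j}m_j\le2H,\qquad\sum_j\gamma^{t_j}\frac{e_j}{m_j}\le10\rho H\bar h^2.$$

If $L=1$, every $B_j$ is zero. Otherwise $m_j\le L\le\sqrt{\sigma/\rho}/(10\bar h)$, and the Cauchy–Schwarz inequality gives

$$\sum_j\gamma^{t_j}B_j\le100\rho LH\bar h^2+4\sqrt{40}\,\Gamma\le35.3\,\Gamma.$$

On block $j$, from any occupancy state and for any $\pi$ with shortfall $\Delta$, Lemma 5 yields

$$\tilde J^*\ge J^*-B_j,\qquad\tilde J^\pi\le J^*+B_j-\Delta/2.\tag{9}$$

In particular $|\tilde J^*-J^*|\le B_j$.

(a) The sum $\sum_j\gamma^{t_j}\tilde J^*_{\ell_j}(\zeta_j)$ is at least $\tilde J^*_T(b_0)$ when the $\zeta_j$ are the states visited by an optimal policy of the approximate occupancy MDP. It is at most $\tilde J^*_T(b_0)$ when they are generated by optimizing one block after another in that MDP. Applying Lemma 1 to both sequences gives $|V^*(b_0)-\tilde J^*_T(b_0)|\le55.3\,\Gamma+\varepsilon$. Now use (4).

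(b) By (4) and (9), $\Delta_j\le4B_j+2\alpha_j$. Substitute this into (3). $\square$

Lemma 2(b) expresses the result in the tolerance of [1].

**Corollary 1.** For a support-preserving $\delta$-approximate operator,

$$|V^*(b_0)-\hat V|\le\frac{56\,\delta}{1-\gamma}\sqrt{\frac{\rho\sigma}{\max\{p_{\min},\delta\}}}+\alpha_\Sigma+\varepsilon.$$

By Lemma 2(c), any operator of [1] with $\delta<1$ can be made support-preserving without adding nonzero entries. For fixed dynamics and rewards, the coefficient of $\delta$ is then $O(H^{3/2})$. It is $O(H)$ if the span stays bounded, as in Proposition 1. The coefficient in (1) has order $H^2$.

The second theorem also improves the exponent of $\delta$.

**Theorem 2.** Fix the rewards. Let $\mathcal P$ be a set of dynamics models, open in its affine hull, on which the span is at most $\sigma$ for every discount factor. For almost every $p\in\mathcal P$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let $\tilde p\in\mathcal P$ be any model within $\delta$ of $p$. Then, for all $\gamma$, $b_0$, $\alpha$ and $\varepsilon$, Algorithm 1 with the stationary operator of $\tilde p$ and $L=\lceil\delta^{-2}\log^{-6}(1/\delta)\rceil$ satisfies

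$$V^*(b_0)-V^{\hat\pi}(b_0)\le(15\sigma+2\rho)\Big(1+\frac{\delta^2\log^6(1/\delta)}{1-\gamma}\Big)+2\alpha_\Sigma+2\varepsilon.$$

*Proof.* To bound the shortfalls, normalize the rewards to $[0,1]$. Take $p$ as in Lemma 7, so that $w_k=o(k^3)$ and $Q_k=O(k^{7/2})$. Let $v=\tilde p-p$, and let $n=2^k$ be the least power of two with $n\ge L$.

As $\delta\to0$, $k$ has order $\log(1/\delta)$ and $|v|\sqrt n=O(k^{-3})$. Lemma 6 then applies, and

$$|v|\omega_n+\kappa_n=O(w_k/k^3)+O(k^{-5/2})\longrightarrow0$$

uniformly in $\tilde p$. Choose $\delta_0$ so that this quantity is at most $1/2$. The choice does not involve $\gamma$, $b_0$, $\alpha$ or $\varepsilon$.

Write $\tilde D$ for $D$ evaluated at $\tilde p$. Apply (6) once to a pair attaining $U_n(p)$ and once to an arbitrary $\pi$ and $b$. Subtracting gives $\tilde D^\pi_n(b)\ge D^\pi_n(b)/2-1$.

By (5), a policy of length $m\le n$ can be extended to length $n$ so that $\tilde D_n\le\tilde D_m+2\sigma$. The extension also satisfies $D_m\le D_n+2\sigma$. Therefore

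$$D^\pi_m(b)\le2\tilde D^\pi_m(b)+6\sigma+2\qquad(m\le n).\tag{10}$$

Consider block $j$, of length $\ell\le n$. Discounted values are convex combinations of undiscounted ones: $J^\pi_\ell=\sum_{m=1}^\ell c_mW^\pi_m$, where $c_m=\gamma^{m-1}-\gamma^m$ for $m<\ell$ and $c_\ell=\gamma^{\ell-1}$. By (5), a policy minimizing $\tilde D_\ell(b_j)$ has $\tilde D_m(b_j)\le4\sigma$ for every $m\le\ell$. By (4), the planner's policy $\pi$ therefore has $\sum_mc_m\tilde D^\pi_m(b_j)\le4\sigma+\alpha_j$. With (10),

$$\Delta_j\le\sum_mc_mD^\pi_m(b_j)\le2\alpha_j+14\sigma+2.$$

Restore the scale $\rho$ and substitute into (3), using $\sum_j\gamma^{t_j}\le1+H/L$. $\square$

**Corollary 2.** Fix the states, actions, observations and rewards. For almost every dynamics model $p$, the conclusion of Theorem 2 holds for all sufficiently small $\delta$ and every $\tilde p$ within $\delta$ of $p$, with $32\rho/p_{\min}$ in place of $15\sigma+2\rho$.

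*Proof.* Almost every model has only positive entries. For each $\eta=2^{-i}$, apply Theorem 2 to the open set of models whose entries exceed $\eta$. Proposition 1 allows $\sigma=\rho/\eta$ there. Given $p$, choose $\eta\in[p_{\min}/2,p_{\min})$ and $\delta_0<p_{\min}-\eta$. $\square$

## 4 Worst-Case Instances

This section shows that (1) and Corollary 1 together determine the worst-case error of the estimate. The instances have one agent, and idle agents can be added.

**Theorem 3.** Let $4\rho\le\sigma\le\rho H/2$ and $\delta,\eta\in(0,1/4]$. There is a model with rewards in $[0,\rho]$, span at most $\sigma$ and $p_{\min}\ge\eta$, together with a stationary support-preserving $\delta$-approximate operator, such that for $\alpha=0$ and every $T$,

$$V^*(b_0)-\hat V\ge10^{-5}\min\Big\{\rho H,\ \rho\delta H^2,\ \delta H\sqrt{\frac{\rho\sigma}{\max\{\eta,\delta\}}}\Big\}.$$

*Proof.* Take $\rho=1$ and $q=\max\{\eta,\delta,\sigma/H^2\}\le1/4$. The minimum in the statement equals $H\min\{1,\delta\sqrt{\sigma/q}\}$. Rewards will be nonnegative, so $\hat V$ is at most the optimal infinite-horizon value of the approximate model. Both constructions have a single observation.

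*Case 1: $\sigma q\ge10^{-4}$.* Put $u=\max\{q,1/\sigma\}\le\min\{1/4,10^4q\}$ and $n=1+\lfloor\sqrt{\sigma u}\rfloor\ge2$. The model is an uncontrolled walk on $\{1,\dots,n\}$ that moves to each existing neighbor with probability $u$ and otherwise stays put. For rewards in $[0,1]$, the span is at most the largest expected hitting time, which is $n(n-1)/(2u)\le\sigma$. The uniform law $\mu$ is stationary.

The approximate walk moves up with probability $u-\delta$ and stays put correspondingly more often. Its stationary law is $\nu(s)\propto\vartheta^{s-1}$, with $\vartheta=1-\delta/u$. Let $\chi=\|\mu-\nu\|_{TV}$, let the reward be the indicator of $\{\mu>\nu\}$, and start from $b_0=\nu$. Here $V^*$ is linear, so

$$V^*(\nu)-\hat V\ge V^*(\mu)-\sigma\chi-H\,\mathbb E_\nu r=(H-\sigma)\chi\ge H\chi/2.$$

The lowest and the highest $\lfloor n/2\rfloor$ states have the same $\mu$-mass $a\ge1/3$. Their $\nu$-masses differ by the factor $\vartheta^{\lceil n/2\rceil}$, so $a-\chi\le\vartheta^{n/2}(a+\chi)$. Therefore

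$$\chi\ge\tfrac16\big(1-\exp(-n\delta/2u)\big)\ge\tfrac1{16}\min\{1,\delta\sqrt{\sigma/u}\}.$$

Since $u\le10^4q$, this proves the claim.

*Case 2: $\sigma q<10^{-4}$.* Put $m=\lfloor\sigma\rfloor$. For $u\in[q,10^4q]$, note that $mu\le1$, and consider a machine that starts *up*. Under the action *keep*, an up machine earns $1$ and goes *down* with probability $u$, and a down machine stays down. The action *fix*, in any state, starts a new repair of $m$ steps, after which the machine is up. All other rewards are zero. Being up is the best state, and it can be reached from any belief in $m$ steps, so the span is at most $m$.

Let $C(u)=H-V^*(\text{up})$ and $n=\lceil\sqrt{m/u}\rceil\ge m$. Repairing after every $n$ working steps gives

$$C(u)\le H\big(u(n-1)+m/n\big)\le2H\sqrt{mu}.$$

For a lower bound, note that a policy is a fixed action sequence, and cut time into windows of length $2n$. If *fix* is played in the first half of a window, that window loses at least $m$. Otherwise its first half contains at most one spell of being up, and loses at least

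$$\sum_{k<n}\big(1-(1-u)^k\big)\ge\frac{un(n-1)}{4}\ge\frac m8$$

in expectation. Summing over windows gives

$$C(u)\ge\frac m8\Big(\frac H{2n}-1\Big)\ge\frac{H\sqrt{mu}}{32}-\frac m8.$$

As $q\ge m/H^2$, we have $m\le H\sqrt{mq}$. The two estimates thus give $C(10^4q)-C(q)\ge H\sqrt{mq}$.

Divide $[q,10^4q]$ into at most $10^4q/\delta$ intervals of length at most $\delta$. On one of them, say $[u,u']$, the function $C$ increases by at least $10^{-4}\delta H\sqrt{m/q}$. Take $u$ as the true failure probability and $u'$ as the approximate one. Since $m\ge\sigma/2$, the claim follows. $\square$

The first two terms of the minimum match (1), and the third matches Corollary 1.

## 5 Discussion, Conclusion and Future Work

We have given two refinements of the error bound of [1]. The first holds for every model and a larger class of operators, and is governed by the square root of the span. The second holds for almost every model and for stationary operators, and makes the long-run regret per step nearly quadratic in the tolerance.

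The closest earlier results are [1] and the tight simulation lemma of Lobel and Parr [4], both quadratic in the horizon for small $\delta$. Kao and Subramanian [5] treat a different kind of approximation, the compression of common and private information in Dec-POMDPs. Their gaps are quadratic or cubic in the horizon per unit of prediction error. For one agent, McAllester and Singh [16] analyze simplified beliefs under mixing, and Demirci, Kara and Yüksel [6] obtain first-order robustness bounds that extend to average cost under a contraction condition on the filter.

Several ingredients come from simpler settings. The exponent $3/2$ in the absence of a span bound is the familiar outcome of total-variance arguments [8], and pairing a variance with a Hellinger distance is standard [9]. Zurek and Chen [7] bounded the variance of optimal returns by span times horizon in fully observed MDPs. Lemma 3 obtains such a bound without pointwise lower control of continuation values, which is what decentralization requires. Periodic restarts appear in the work of Yu and Bertsekas [10], and related block constructions are used for hidden stochastic games in [17].

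Quadratic regret from planning in a nearby model is known in linear-quadratic control [15], where the optimal controller depends smoothly on the model. Section 3.4 assumes no such smoothness. It combines the likelihood-ratio derivative [18] with two classical devices, dyadic splitting and averaging second differences against a smooth density. We are not aware of earlier counterparts of Theorems 1 and 2 for Dec-POMDPs.

The results have limits. The constants in Theorem 1 are not optimized, so (1) may be numerically smaller for short horizons. The threshold $\delta_0$ in Theorem 2 is not explicit. It also cannot be uniform over models, since an approximate model can swap two actions whose success probabilities differ by $\delta$. We do not know whether the logarithmic factor is needed. Finally, merging two histories moves all the mass of one of them, so the clustering routine of [1] need not have a small tolerance under either definition in Section 3.2. Obtaining comparable rates for that routine is a natural next step.

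## References

1. J. S. Dibangoye, O. Buffet, F. Charpillet. Error-bounded approximations for infinite-horizon discounted decentralized POMDPs. ECML PKDD, 2014.
2. D. S. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Math. Oper. Res.* 27, 2002.
3. J. S. Dibangoye, C. Amato, O. Buffet, F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR* 55, 2016.
4. S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
5. H. Kao, V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. AISTATS, 2022.
6. Y. E. Demirci, A. D. Kara, S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658, 2025.
7. M. Zurek, Y. Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469, 2023.
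8. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
9. Z. Wang, D. Zhou, J. C. S. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
10. H. Yu, D. P. Bertsekas. On near optimality of the set of finite-state controllers for average cost POMDP. *Math. Oper. Res.* 33, 2008.
11. L. K. Platzman. Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* 18, 1980.
12. T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
13. D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.
14. E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
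15. H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
16. D. A. McAllester, S. Singh. Approximate planning for factored POMDPs using belief state simplification. UAI, 1999.
17. K. Chatterjee, D. Lurie, R. Saona, B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
18. P. W. Glynn. Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33, 1990.
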